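# Power limits of underdamped engines driven by a random, unobserved bath temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an underdamped Langevin engine with $N$ coordinates whose only heat bath has a stationary ergodic temperature $T(t)$, bounded above and away from zero. The driving potential may have any shape and stiffness. It may depend on the law of $T$, but not on its realization. We prove that the supremum of the mean power equals the known-profile value $(N\gamma k_B/m)\mathrm{Var}(\sqrt T)$ if and only if $T$ has zero Kolmogorov–Sinai entropy. We also determine the supremum in the limit of fluctuations that are slow compared with $m/\gamma$, with a signal-to-noise ratio bounded below. It is given by the same formula, with $\sqrt T$ replaced by its causal estimate from an observation in white noise of an explicit strength.

---

A single heat bath can run an engine if its temperature varies. Movilla Miangolarra, Fu, Taghvaei, Chen and Georgiou [1] found how much power is available when the variation is periodic and known. For one particle in a harmonic trap at low friction, the maximum is $(\gamma k_B/m)\mathrm{Var}(\sqrt T)$. Their motivation was that organisms and molecular machines might live off natural fluctuations. Such fluctuations follow no timetable, however, and the optimal protocol of [1] is written in terms of $T(t)$.

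An engine that is not told the temperature must infer it through its contact with the bath. It must also store what it learns and eventually discard the record, with no second reservoir to help. All of these costs are accounted for if the memory belongs to the working medium. We therefore keep the model of [1],

$$dX_t=v_t\,dt,\qquad m\,dv_t=-\nabla_xU(t,X_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t,\tag{1}$$

with $X_t,v_t\in\mathbb R^N$, mass $m$, friction coefficient $\gamma$ and a standard Brownian motion $B$. We let $T$ be random and require $U$ to be deterministic, and we call such an engine *blind*. Harmonic potentials are now useless. Their second moments depend affinely on $T$, so their mean power is the same as at the constant temperature $\mathbb ET$.

General potentials do much better. For a bounded stationary ergodic temperature, they approach the value of [1] exactly when the temperature has zero entropy (Theorem 1). For slow fluctuations that are not too weak, the loss is asymptotically $k_B(\mathbb E\sqrt T)^2$ times the information rate of one specific Gaussian channel (Theorem 2). Both results hold for every $N$, including a single particle on a line.

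The analyses closest to [1] also assume a known profile [2,3]. Uncertain temperatures have been treated for a quench followed by equilibration [4] and for a particular thermoelectric device with feedback [5]. Cocconi, Knight and Roberts [6] expressed the optimal power from a hidden active force through a filtered estimate, with an external controller that observes the trajectory. Filtering also governs the Maxwell demons of [7]. Other related ideas are the cost of storing nonpredictive information [8], entropy-rate formulas for engines that read a tape [9,10], and limits on the speed of thermometry [11]. In (1) no observation or tape is supplied. The main task is to prove that the bath acts like one, and to identify which.

## I. Energetics and information rates

Throughout, $T$ is a measurable, stationary, ergodic process with values in $[T_c,T_h]$, where $T_c>0$. It is independent of $B$.

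An engine consists of a nondegenerate Gaussian initial state, independent of $T$ and $B$, and a deterministic potential that is piecewise continuous in $t$ and smooth in $x$. We require $U(t,0)$, $\nabla_xU(t,0)$, each $x$-derivative of order at least two, and $\mathbb E(|X_t|^2+|v_t|^2)$ to be bounded. The bounds may depend on the engine.

The mean energy is then bounded, so the long-run work output equals the heat uptake. We define

$$\mathcal P_{\rm b}=\sup_{\rm engines}\ \limsup_{t_f\to\infty}\frac{\gamma}{t_f}\int_0^{t_f}\mathbb E\Big(\frac{Nk_BT}{m}-|v_t|^2\Big)dt,\qquad \mathcal P^*=\frac{N\gamma k_B}{m}\mathrm{Var}(\sqrt T).$$

Let $\theta=(\mathbb E\sqrt T)^2$, and write

$$\sqrt{T/\theta}=b=1+\beta,\qquad \epsilon=\operatorname{ess\,sup}|\beta|.$$

In derivations we choose units with $m=\gamma=k_B=\theta=1$, so that $\mathcal P^*=N\,\mathbb E\beta^2$.

For $\lambda>0$ and an independent Brownian motion $W$, consider the fictitious observation

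$$dZ_t=\sqrt{2\lambda N\gamma/m}\;\beta(t)\,dt+dW_t.\tag{2}$$

Let $I_\lambda(t)$ be the mutual information between $T$ and $Z_{[0,t]}$. Duncan's theorem [12] states that

$$I_\lambda(t)=\lambda N\int_0^t\mathbb E\big(\beta(s)-\mathbb E[\beta(s)\mid Z_{[0,s]}]\big)^2ds.\tag{3}$$

Lowering $\lambda$ amounts to adding noise. Hence $I_\lambda$ is nondecreasing in $\lambda$ and $I_\lambda/\lambda$ is nonincreasing. By Girsanov's theorem and the chain rule, the relative entropy of $Z_{[0,t]}$ with respect to Wiener measure is $D_\lambda(t)=\lambda\mathcal P^*t-I_\lambda(t)$.

By stationarity and martingale convergence, the rates $\mathcal I(\lambda)=\lim I_\lambda(t)/t$ and $\mathcal D(\lambda)=\lim D_\lambda(t)/t$ exist. Taking $\lambda=1$, we define the *filtered power*

$$\mathcal P_{\rm f}=\mathcal P^*-k_B\theta\,\mathcal I(1)=\frac{N\gamma k_B}{m}\mathrm{Var}\Big(\mathbb E\big[\sqrt{T(0)}\;\big|\;dZ_s,\ s\le0\big]\Big).\tag{4}$$

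Finally, $T$ has *zero Kolmogorov–Sinai entropy* if, for every $h>0$ and every finite-valued Borel function $F$ on $L^2[0,h]$, the variables $F_k=F(T(kh+\cdot))$ have joint entropy $H(F_0,\dots,F_{n-1})=o(n)$. Periodic and quasiperiodic profiles with unknown phases are examples.

## II. Analysis of maximum power

In this section the positive constants $c,C$ depend only on an upper bound for $T_h/T_c$.

Fix an engine and a horizon $t_f$. Let $\rho_t$ be the density of $z_t=(X_t,v_t)$ given the whole path of $T$, and set

$$a=\nabla_v\log\rho_t,\qquad u=v+Ta,\qquad \chi=v+ba.$$

The vector $\chi$ measures the departure from a Maxwellian of variance $\sqrt{\theta T}$, which is the optimal variance in [1]. The Fokker–Planck equation reads

$$\partial_t\rho=-v\cdot\nabla_x\rho+\nabla_xU\cdot\nabla_v\rho+\nabla_v\cdot(u\rho).$$

The manipulations below are justified as follows. We have $\rho_t(z)=e^{Nt}\,\mathbb E_B\,\rho_0(\phi_t^{-1}z)$, where $\phi_t$ is the stochastic flow. On $[0,t_f]$ the derivatives of $\phi_t^{\pm1}$ have deterministic bounds, and $\phi_t^{-1}(0)$ has Gaussian tails. Thus $\rho_t$ has Gaussian upper and lower bounds. Splitting the expectation according to whether $|\phi_t^{-1}z|$ exceeds a large multiple of $1+|z|$ gives $|\nabla^k\rho_t|/\rho_t=O((1+|z|)^k)$. These bounds are uniform in the temperature path, so they also hold for mixtures over paths.

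Write $\langle\cdot\rangle$ for expectation followed by averaging over $[0,t_f]$, and $\|g\|^2=\langle|g|^2\rangle$. We omit terms that vanish as $t_f\to\infty$.

Since $\mathbb E[v\cdot a\mid T]=-N$, the mean heat rate is $P=-\langle v\cdot u\rangle$. The mean growth rate of the entropy $S(\rho_t)$ is $\langle a\cdot u\rangle$. It is nonpositive, because bounded second moments bound the entropy from above. The identity $(v+a)\cdot u=|\chi|^2+\beta^2\,v\cdot a$ now gives

$$P=\mathcal P^*-\|\chi\|^2+\langle a\cdot u\rangle,\qquad\text{so}\qquad\|\chi\|^2\le\mathcal P^*-P.\tag{5}$$

This completion of squares is of the kind used in [3,13]. It does not yet use blindness.

To use blindness, we interpolate between the engine and the observation (2). Let $\mathcal G_t$ be generated by the present state $z_t$ and the *future* increments of $Z$ on $[t,t_f]$. A hat denotes conditional expectation given $\mathcal G_t$, and $\tilde\beta=\beta-\hat\beta$. Relative to Lebesgue measure times Wiener measure, these data have density

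$$p_t=\mathbb E_T\Big[\rho_t(z)\exp\Big(\sqrt{2\lambda N}\int_t^{t_f}\beta\,dZ-\lambda N\int_t^{t_f}\beta^2ds\Big)\Big].$$

We apply Itô's formula to $\Psi(t)=\int p_t\log p_t$ in the reversed time $t_f-t$. There are three contributions.

- The Hamiltonian part of the Fokker–Planck equation is the same for all paths of $T$. It transports $p_t$ incompressibly and contributes nothing.
- The term $\nabla_v\cdot(\hat up_t)$ contributes $\mathbb E[\hat a\cdot\hat u]$, since $\nabla_v\log p_t=\hat a$.
- The martingale part of $p_t$ has coefficient $\sqrt{2\lambda N}\hat\beta p_t$ and contributes $\lambda N\,\mathbb E\hat\beta^2$.

The end values are $\Psi(0)=D_\lambda(t_f)-S(\rho_0)$ and $\Psi(t_f)=-S(\mathbb E_T\rho_{t_f})$. The latter is bounded below, and therefore

$$\langle\hat a\cdot\hat u\rangle\le\mathcal D(\lambda)-\lambda N\|\hat\beta\|^2=\lambda N\|\tilde\beta\|^2-\mathcal I(\lambda).\tag{6}$$

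We also need two identities:

$$N\|\tilde\beta\|^2=-\langle\tilde\beta^2\,v\cdot a\rangle,\qquad N\|\hat\beta\|^2=-\langle\hat\beta(2\beta-\hat\beta)\,v\cdot a\rangle.\tag{7}$$

The first is integration by parts in $v$, where $\nabla_v\tilde\beta^2=-2\tilde\beta\nabla_v\hat\beta$ has conditional mean zero. The second follows by subtracting the first from $N\|\beta\|^2=-\langle\beta^2v\cdot a\rangle$.

**A lower bound on the loss.** We have $a=(\chi-v)/b$ and $u=b\chi-\beta v$. The conditional covariance of $b$ and $1/b$ is at most $-c$ times the conditional variance of $b$. Expanding the conditional covariance of $a$ and $u$, and applying Young's inequality to the cross terms, gives

$$\langle a\cdot u\rangle-\langle\hat a\cdot\hat u\rangle\le-c\|\tilde\beta v\|^2+C\|\chi\|^2.$$

By (7), $N\|\tilde\beta\|^2\le C\|\tilde\beta v\|^2+C\|\chi\|^2$. For a small enough constant $\lambda\le1$, inequality (6) therefore yields

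$$\langle a\cdot u\rangle\le-\mathcal I(\lambda)+C\|\chi\|^2\le-\lambda\mathcal I(1)+C\|\chi\|^2.$$

Using both parts of (5), we conclude that $\mathcal P^*-P\ge c\,\mathcal I(1)$.

**A bound with the sharp constant.** We may assume $P\ge0$. Then $\|v\|^2\le CN$, and (5) gives $\|\chi\|^2\le N\epsilon^2$. It follows that $v+a=(\chi+\beta v)/b$ has norm at most $C\epsilon\sqrt N$. Substituting $a=-v+(v+a)$ in the second identity of (7) gives

$$\|\hat\beta v\|^2\le N\|\hat\beta\|^2+C\epsilon^2\sqrt N\,\|\hat\beta v\|,\qquad\text{so}\qquad\|\hat\beta v\|\le\sqrt N\big(\|\hat\beta\|+C\epsilon^2\big).$$

Next,

$$\tfrac12(u-v-a)=\Big(\beta-\frac{\beta^2}{2b}\Big)(\chi-v),$$

which differs from $-\beta v$ by at most $C\epsilon^2\sqrt N$ in norm. Using $-x\cdot y\le|x-y|^2/4$ and (6),

$$P=-\langle(v+\hat a)\cdot\hat u\rangle+\langle\hat a\cdot\hat u\rangle\le N\big(\|\hat\beta\|+C\epsilon^2\big)^2-\lambda N\|\hat\beta\|^2+\mathcal D(\lambda).$$

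For $\lambda>1$ we maximize the right side over $\|\hat\beta\|$. Restoring units, we have proved the following for every bath of Sec. I and every $\lambda>1$:

$$\boxed{\ \mathcal P_{\rm b}\le\mathcal P^*-c\,k_B\theta\,\mathcal I(1),\qquad \frac{\mathcal P_{\rm b}}{k_B\theta}\le\mathcal D(\lambda)+\frac{C\lambda}{\lambda-1}\,\frac{N\gamma}{m}\,\epsilon^4.\ }\tag{8}$$

Since $\mathcal I$ is nondecreasing, the choice $\lambda=1+\epsilon$ gives

$$\mathcal P_{\rm b}\le\mathcal P_{\rm f}+C\,\frac{N\gamma k_B\theta}{m}\,\epsilon^3.\tag{9}$$

## III. Realization of engine strokes by a potential

For the lower bounds, we first show that the particle's own position can serve as a memory.

In a stiff harmonic trap, the scaled position and the velocity, viewed in the rotating frame, approximately obey

$$d\xi=-\tfrac12\xi\,dt+\sqrt T\,dB,\qquad\xi\in\mathbb R^{2N}.\tag{10}$$

A *stroke* of duration $\tau$ is the following idealized operation. A vector $\zeta=(\xi,w)\in\mathbb R^{2N}\times\mathbb R^k$ starts with a nondegenerate Gaussian density $\varphi$, independently of $T$ and the noise. At finitely many prescribed times we apply prescribed diffeomorphisms to $\zeta$, with absolute Jacobians $J_j$. In between, $\xi$ follows (10) and the register $w$ is constant. We choose a positive probability density $q$, and define the heat and entropy of the stroke by

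$$Q=\int_0^\tau\big(NT-\tfrac12|\xi|^2\big)dt,\qquad\Sigma=\log\frac{\varphi(\zeta_0)}{q(\zeta_\tau)}-\sum_j\log J_j.$$

We require $\sup_t|\zeta_t|+\sum_j|\log J_j|+|\Sigma|$ to have finite moments of all orders.

**Proposition.** *If a stroke has $\mathbb E\Sigma\le0$, then $\mathcal P_{\rm b}\ge\mathbb EQ/\tau$. Time-periodic potentials suffice.*

The proof uses a variant of the controllability results of Kazandjian, Pozzoli and Sigalotti [14], which build on [15]. We include the argument because we need a global growth bound.

**Lemma.** *Let $\Phi$ be a volume-preserving bijection, modulo null sets, of a cube $\mathcal C\subset\mathbb R^{2N}$, extended by the identity. There are finite-time flows $\psi_k$ of $\dot x=v$, $\dot v=-\nabla U_k(t,x)$, with potentials as regular as in Sec. I, such that $(\psi_k)_*g\to\Phi_*g$ in $L^1$ for every $g\in L^1$, and*

$$|\psi_k(z)|\le(1+1/k)|z|+\operatorname{diam}\mathcal C+1.$$

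*Proof.* Call a Lipschitz map reachable if such flows approximate it in the norm $\sup_z|\cdot|/(1+|z|)$. Compositions and Lipschitz limits of reachable maps are reachable.

Harmonic motion with frequencies $1+\alpha_i/(2\pi k)$ for a time $2\pi k$ shows that arbitrary rotations of the planes $(x_i,v_i)$ are reachable. The potential $\eta^{-1}g(x)$, applied for a short time $\eta$, shows that $v\mapsto v-\nabla g(x)$ is reachable for sinusoidal $g$. Conjugating by rotations gives the flow of every sinusoidal Hamiltonian on $\mathbb R^{2N}$. The Trotter formula and Fourier series give all smooth periodic Hamiltonians. Letting the period grow gives all smooth compactly supported ones.

By the weak approximation theorem [16], $\Phi$ is a limit in measure of permutations of the cells of arbitrarily fine cubic grids. Each permutation is a product of exchanges of adjacent cells. Two adjacent cells project to a rectangle in some plane $(x_i,v_i)$. Take a smooth, convex, centrally symmetric curve that nearly fills this rectangle. Let a Hamiltonian equal, on each dilate of the curve, the area that the dilate encloses. All its orbits have period one, so its time-$\frac12$ map is a half turn. Cut it off near the center, near the curve, and near the faces in the other coordinates. The resulting flow exchanges the two cells up to arbitrarily small measure and moves nothing else.

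Thus $\Phi$ is a limit in measure of reachable maps supported in $\mathcal C$. This gives the growth bound. Since all the maps preserve volume, it also gives the convergence in $L^1$. ∎

*Proof of the Proposition.* Fix a small $\delta>0$. Constants may now depend on the stroke and the bath, but not on $\delta$ or on the length $L$ below.

**Step 1: a reversible machine with a small memory.** All but countable many time maps of an ergodic flow are ergodic [17]. Choose such a time $\tau'\in(\tau,\tau+\delta)$. Take $L=n\tau'$ large and put $R=L^{1/4}$.

The machine has an exposed variable $\xi$, which follows (10), and a memory

$$(\zeta^1,\dots,\zeta^n,r,f),\qquad r>0,\quad f\in\{0,\dots,n\}.$$

We equip the memory with Lebesgue measure times counting measure. Put $q_i=\prod_{l\le i}q(\zeta^l)\prod_{l>i}\varphi(\zeta^l)$. The memory starts uniformly distributed on $\mathsf M_0=\{r<q_0,\ f=0\}$. This set has measure one, and the $\zeta^l$ are independent with density $\varphi$. Given $T$, the exposed variable starts independently as $\mathcal N(0,K_0I)$, where $K_0\le T_h$ may depend on $T$.

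In period $i$, provided $f=0$, the machine exchanges $\xi$ with the first component of $\zeta^i$, runs the stroke, and exchanges back. It divides $r$ by $J_j$ at each diffeomorphism. Afterwards it interchanges the values $0$ and $i$ of $f$ if $r>e^{\delta L}q_i$, which stops further strokes. All of these $O(L)$ maps are measure-preserving bijections.

While the machine runs, $r/q_i$ after stroke $i$ equals the initial value of $r/q_0$ times $e^{\Sigma_1+\dots+\Sigma_i}$. Without stopping, the $\Sigma_i$ form a stationary ergodic sequence with nonpositive mean. By Birkhoff's theorem, the probability of stopping tends to zero as $L\to\infty$. Also $\sup_t\mathbb E|\xi_t|^4\le C$. The Cauchy–Schwarz inequality then shows that, for large $L$, the machine absorbs mean heat at least

$$(\mathbb EQ/\tau-C\delta)L.\tag{11}$$

Outside an event of probability $O(L^{-20})$, we have $|\xi|<R$ at all times, and $|\zeta|$, $\sum|\log J_j|$ and $|\Sigma|$ are below $R$ in every stroke. During stroke $i$ the memory then satisfies $|\zeta^i|\le2R$ and $r\le Ce^{\delta L+R}q_i/q(\zeta^i)$. At other times it satisfies $r\le e^{\delta L+R}q_i$ for some $i$.

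These conditions confine the memory to a fixed set $\mathsf M\supset\mathsf M_0$ of measure at most $e^{2\delta L}$. Enlarge $\mathsf M$ to have measure $V=2^{N\ell}$, where $\ell=\lceil3\delta L\rceil$.

**Step 2: storing the memory in wells.** Use the coordinate $x=\Omega X$ with $\Omega$ large, and put $z=(x,v)$. Equation (1) becomes

$$dx=\Omega v\,dt,\qquad dv=-\Omega\nabla U\,dt-v\,dt+\sqrt{2T}\,dB.$$

Any flow from the Lemma can be run as a *pulse* of duration $O(1/\Omega)$. As $\Omega\to\infty$, Gronwall's inequality shows that friction and noise perturb its endpoint by $o(1)(1+|z|)$ in $L^4$. Its Jacobian tends to one, so its action on each density converges in $L^1$. Its mean heat tends to zero.

Divide $[-5R/2,5R/2]^N$ into $\omega^N$ equal cubes with centers $x_c$. Choose a smooth *holding potential* $U_\omega\ge0$ that equals $\frac12\omega^2|x-x_c|^2$ when $\omega|x-x_c|\le2R$. Let it equal $\frac12|x|^2$ far away and differ from $\frac12|x|^2$ by at most $CR^2$ everywhere. In each well use the coordinate $y=(\omega(x-x_c),v)$.

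Inside a well, $\exp(|y|^2/2T_h-Nt)$ is a supermartingale. A particle starting with $|y|<R$ therefore reaches $|y|=2R$ within time $\tau'$ with probability at most $Ce^{-cR^2}$. Otherwise its motion is linear. Adjust each holding time by $O(1/\Omega)$ to a whole number of oscillations. By the Riemann–Lebesgue lemma, the Gaussian transition density of the linear motion then converges in $L^1$ to that of (10), for every path of $T$.

Let $\mathcal B=\{|\xi|<R\}$ and $\mathcal C=[-3R,3R]^{2N}$. Divide the measure on $\mathsf M$ by $V$ and identify $\mathsf M$ with $[0,1]$. Cut it into $\omega^N$ equal intervals, one for each well, and cut $\mathcal B$ into pieces of diameter at most $1/\omega$. There is a measure-preserving injection $\iota:\mathcal B\times\mathsf M\to\mathcal C$ that sends each product of a piece and an interval onto that piece of that well.

As $\omega\to\infty$, any fixed $L^1$ function is approximated by its averages over these products. So $\iota$ asymptotically intertwines the evolution (10) of the machine with the evolution (10) in the wells.

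Restrict each map of the machine to the points of $\mathcal B\times\mathsf M$ that it keeps in that set. Under $\iota$ it becomes a volume-preserving bijection between two subsets of $\mathcal C$. Extend it to $\mathcal C$ and approximate it by a pulse.

**Step 3: closing the cycle.** Write $y_s=(2^sx,v)$. One period of the potential has three parts.

(a) Wait for a time $\log^2L$ in the trap $\frac124^\ell|x|^2$.

(b) Load the memory by a pulse, and then imitate the machine by holds and pulses. The loading map sends $\{|y_\ell|<R\}$ onto $\iota(\mathcal B\times\mathsf M_0)$ with $|\xi|=|y_\ell|$. It can be chosen volume-preserving, because corresponding radial shells have equal measure.

(c) For $s=1,\dots,\ell$, apply the trap $\frac124^s|x|^2$ for four units of time.

Suppose that the cycle starts with $\|y_\ell\|_{L^4}\le C_1$. For large $\Omega$, the conditional law of $y_\ell$ after (a) is within $L^{-20}$ of a Gaussian $\mathcal N(0,K_0I)$. Here and below, errors are $L^1$ distances between densities given $T$, averaged over $T$.

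Choose first $\omega$, then the pulses, and then $\Omega$. By bounded convergence, each of the $O(L)$ operations in (b) adds an error $O(L^{-20})$. At the beginning and end of every hold, the particle's density is thus within $O(L^{-19})$ of the image of the machine's density.

Each operation increases $\|z\|_{L^4}$ by at most a factor $1+2/L$ and an added term $CR$. For pulses this follows from the Lemma. For holds it follows from $\frac{d}{dt}\mathbb EH^2\le C\,\mathbb EH$, where $H=\frac12|v|^2+U_\omega$. Hence $\|z\|_{L^4}\le CLR$ between operations.

The mean heat of a hold is its change in mean energy. By the Cauchy–Schwarz inequality, it differs from the machine's by $O(L^2R^2L^{-19/2})=O(L^{-7})$. So (11) holds for part (b), up to $o(1)$. The same estimate gives $\mathbb E|z|^2\le CR^2$ at the end of (b).

In (c), doubling the frequency at most doubles $|y|$. The subsequent linear motion contracts the initial condition by $e^{-2}(1+o(1))$. At the ends of successive stages,

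$$\|y_s\|_{L^p}\le\tfrac12\|y_{s-1}\|_{L^p}+C,\qquad p=2,4.$$

This restores $\|y_\ell\|_{L^4}\le C_1$, with $C_1=2C+1$. It also bounds the heat lost in (a) and (c) by $C(R^2+\ell)$.

Start from a Gaussian that satisfies the bound $C_1$. By stationarity, the estimates then hold in every cycle. Each cycle lasts $(1+O(\delta))L$ and absorbs mean heat at least $(\mathbb EQ/\tau-C\delta)L$. Let $\delta\to0$. ∎

## IV. Analysis of baths with zero entropy

Suppose that $T$ has zero entropy. Consider a stroke with $n$ blocks of length $h$. In block $k$, take a fresh standard Gaussian vector from the register, multiply it by $\sqrt{K_k}$, expose it to the bath, and store the result $\xi^k$.

Given $T$ and the earlier results, $\xi^k$ is centered Gaussian with variance

$$K_k+\kappa(T_k-K_k),\qquad\kappa=1-e^{-h},$$

where $T_k$ is an exponentially weighted average of $T$ over the block. Define recursively

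$$\hat T_k=\mathbb E[T_k\mid\xi^1,\dots,\xi^{k-1}],\qquad K_k=\sqrt{\hat T_k}\;\mathbb E\sqrt{\hat T_k}.$$

By Bayes' formula these are smooth functions of the earlier results, with values in $[T_c,T_h]$. Let $q$ be the product of the conditional Gaussian densities with variances $K_k+\kappa(\hat T_k-K_k)$. Then

$$\mathbb E\Sigma=N\sum_k\mathbb E\log\Big(1+\kappa\Big(\frac{\hat T_k}{K_k}-1\Big)\Big)\le0,\qquad\mathbb EQ=N\kappa\sum_k\mathrm{Var}\Big(\sqrt{\hat T_k}\Big).\tag{12}$$

The inequality uses $\mathbb E[\hat T_k/K_k]=1$.

We claim that the predictions become exact on average. Given the earlier results, learning $T_k$ shifts the mean of $|\xi^k|^2$ by $2N\kappa(T_k-\hat T_k)$. This variable has a uniformly bounded exponential moment. The variational formula for relative entropy and the chain rule give

$$I(T;\xi^1,\dots,\xi^n)\ge c_h\sum_k\mathbb E(T_k-\hat T_k)^2,$$

with $c_h>0$ independent of $n$.

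Now round each $T_k$ to precision $\eta$. The rounded sequence has entropy $o(n)$. Replacing the $T_k$ by their rounded values changes the law of the results by a relative entropy of at most $Cn\eta^2$. The mutual information is therefore at most $o(n)+Cn\eta^2$ for every $\eta$, which proves the claim.

Letting $n\to\infty$ in (12), the Proposition gives $\mathcal P_{\rm b}\ge N(\kappa/h)\mathrm{Var}(\sqrt{T_1})$. A bounded measurable stationary process is continuous in mean square, so this tends to $\mathcal P^*$ as $h\to0$.

Conversely, suppose that $\mathcal P_{\rm b}=\mathcal P^*$. Then $\mathcal I(1)=0$ by (8), and the time-averaged filtering error in (3) tends to zero.

Let $F$ be a finite-valued Borel function on $L^2[0,h]$. Choose compact subsets of its level sets with total probability at least $1-\eta$. They lie at positive distances from one another. Assigning each filtered segment of the temperature to the nearest one recovers the $F_k$ from $Z$, with mean error frequency at most $\eta+o(1)$. Fano's inequality gives

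$$H(F_0,\dots,F_{n-1})\le I_1(nh)+n\,o_\eta(1)+o(n),$$

where $o_\eta(1)\to0$ as $\eta\to0$. Hence $T$ has zero entropy, and we have proved the following.

**Theorem 1.** *Let $T$ be stationary and ergodic, bounded above and away from zero. For all $N$, $m$ and $\gamma$ we have $\mathcal P_{\rm b}\le\mathcal P^*$, and*

$$\boxed{\ \mathcal P_{\rm b}=\frac{N\gamma k_B}{m}\mathrm{Var}(\sqrt T)\iff T\text{ has zero Kolmogorov–Sinai entropy.}\ }$$

## V. Analysis of slowly fluctuating baths

Fix $N$, numbers $\epsilon_0<1$ and $\sigma_0>0$, and a stationary ergodic process $Y$ with $\mathbb EY=0$ and $\operatorname{ess\,sup}|Y|=1$. Consider the baths

$$\sqrt{T(t)/\theta}=1+\epsilon Y(\nu t),\qquad\epsilon\le\epsilon_0,\qquad\sigma:=\frac{N\gamma\epsilon^2}{m\nu}\ge\sigma_0,\tag{13}$$

in the limit $m\nu/\gamma\to0$.

After rescaling time, (2) with $\lambda=1$ becomes $dZ=\sqrt{2\sigma}\,Y\,dt+dW$. So $\mathcal P_{\rm f}/\mathcal P^*$ is a nondecreasing function of $\sigma$ alone. Estimating $Y(0)$ linearly from a short increment of $Z$ shows that this function is positive and tends to one as $\sigma\to\infty$.

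Every sequence of baths in our limit has a subsequence along which $\epsilon\to0$ or $\sigma\to\infty$. Using (9) in the first case and (5) in the second, we obtain

$$\limsup\ \mathcal P_{\rm b}/\mathcal P_{\rm f}\le1.\tag{14}$$

To attain this bound, we construct a stroke whose register reproduces the observation (2).

**One block.** Fix a small $\alpha>0$, and choose $h$ such that $\|Y(t)-Y(0)\|_{L^2}\le\alpha$ for $|t|\le h$. A block lasts $\tau=h/\nu$. Thus $\tau\to\infty$, while $\epsilon^2\tau$ stays bounded below. Within a block we use a clock

$$t\in[t_0,t_1]=[\alpha\tau,(1+\alpha)\tau].$$

Let $\vartheta=(1+s\epsilon)^2$, where $|s|\le\sqrt\alpha$ will be chosen later. Constants depend on $N$ and $\epsilon_0$, and on $\alpha$ only where indicated. All estimates hold for sufficiently large $\tau$, uniformly in $s$ and $\epsilon$.

Start with fresh variables $\xi\sim\mathcal N(0,\vartheta I)$ and $w\sim\mathcal N(0,1)$. Put

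$$K=\frac{|\xi|^2}{2N\vartheta},\qquad A=1+\frac{w}{\sqrt{2Nt}},$$

and let

$$d\xi=-\tfrac12A\,\xi\,dt+\sqrt T\,dB,\qquad dw=\sqrt{N/(2t)}\,(K-1)\,dt.\tag{15}$$

This is (10) plus the vector field of a Nosé–Hoover thermostat [18] whose inertia grows linearly in time. The added field preserves the measure $e^{-NK-w^2/2}\,d\xi\,dw$.

We have $\dot A=(K-A)/(2t)$ and $dK=(T/\vartheta-AK)\,dt+dM$. Here $M$ is a continuous local martingale with $M_{t_0}=0$ and $d[M]=2TK\,dt/(N\vartheta)$. Consequently

$$d(tA^2+K)=\frac T\vartheta\,dt+dM,\qquad K\,dt=d(2tA)-A\,dt.\tag{16}$$

The first identity gives $\mathbb EA^2\le C$. The second then gives $\mathbb E\int_{t_0}^tK\le Ct$, and hence $\mathbb EM_t^2\le Ct$. Returning to the first gives $\mathbb EA^4\le C$.

Let $b_0\in(0,1]$ be a constant lower bound for $\sqrt{T/\vartheta}$, and let $\varsigma$ be the first time at which $A\le b_0/2$. Before $\varsigma$, the process $K$ is damped at rate at least $b_0/2$. Itô's formula gives $\mathbb E[K_t;\,t<\varsigma]\le C$ and $\mathbb EK_{\varsigma\wedge t_1}^2\le C\tau$. If $A_{t_0}\ge\sqrt3/2$ and $\varsigma\le t_1$, then (16) forces $K_\varsigma-M_\varsigma\ge b_0^2t_0/2$. By Chebyshev's inequality, $\Pr(\varsigma\le t_1)\le C_\alpha/\tau$.

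Let $\bar b$ be the block average of $\sqrt{T/\vartheta}$, and set $\Xi_t=2t_0(A_{t_0}-1)+M_t$. Then $\mathbb E[\Xi_t\mid T]=0$ and $\mathbb E\Xi_t^2\le Ct$. Integrating (16),

$$t(A_t^2-\bar b^2)-\Xi_t=t_0(A_{t_0}-1)^2+t_0(1-\bar b^2)+\int_{t_0}^t\Big(\frac T\vartheta-\bar b^2\Big)dt'+K_{t_0}-K_t.$$

On $\{\varsigma>t_1\}$, the right side has $L^1$ norm at most $C+C\alpha\epsilon\tau$. There $A>0$, and we take square roots using

$$\Big|\sqrt{\bar b^2+x+x'}-\bar b-\frac{x}{2\bar b}\Big|\le C(x^2+|x'|),\qquad x=\frac{\Xi_t}{t}.$$

On the complementary event we use Hölder's inequality and $\mathbb EA^4\le C$, which gives a contribution of at most $C_\alpha\tau^{1/4}=o(\epsilon\tau)$. Altogether,

$$\mathbb E\Big|t(A_t-\bar b)-\frac{\Xi_t}{2\bar b}\Big|\le C\alpha\epsilon\tau,\qquad t_0\le t\le t_1.\tag{17}$$

The heat of the block is $Q_1=N\vartheta\int(T/\vartheta-K)\,dt$. The second identity in (16), together with (17), gives

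$$\frac{\mathbb EQ_1}{\vartheta}=N\tau\big[\mathbb E(\bar b-1)+\mathbb E(\bar b-1)^2\big]+O\Big(\epsilon\tau\alpha\log\frac1\alpha\Big).\tag{18}$$

The same two facts give $\mathbb E\big|[M]_{t_1}-2\tau/N\big|\le C(\epsilon\tau+\sqrt\tau)$. Write $M_t=\tilde B_{[M]_t}$, where $\tilde B$ is a Brownian motion independent of $T$ and $w_{t_0}$. The last bound is then a bound on $\mathbb E|M_{t_1}-\tilde B_{2\tau/N}|^2$. The variable

$$G=\sqrt{t_0/t_1}\;w_{t_0}+\sqrt{N/(2t_1)}\;\tilde B_{2\tau/N}$$

is standard normal and independent of $T$. Since $\bar b=1+O(\epsilon)$ and $(\epsilon+\tau^{-1/2})^{1/2}=o(\epsilon\sqrt\tau)$, estimate (17) yields

$$\mathbb E|w_{t_1}-\mu-G|\le C\alpha\epsilon\sqrt\tau,\qquad\mu=\sqrt{2Nt_1}\,(\bar b-1).\tag{19}$$

Up to an additive constant, $\mu+G$ is a normalized increment of (2) with $\lambda=(1+\alpha)/\vartheta$.

**The stroke.** Run $n$ blocks with fresh variables and store all the results. Given $T$, the blocks are independent. Now let $w,\mu,G\in\mathbb R^n$ collect the variables of (19). Let $e^\Lambda$ be the density of the law of $\mu+G$ relative to that of $G$, and choose $q=\varphi\,e^{\Lambda(w)}$.

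To obtain a stroke in the sense of Sec. III, alternate (10) with short flows of the added field in (15). Along that field, $(1+NK+w^2/2)^{1/2}$ changes at a bounded rate within each block. All moments are therefore bounded uniformly in the step size. Localization and Gronwall's inequality show that $\mathbb EQ$ and $\mathbb E\Lambda(w)$ are continuous in $s$ and converge uniformly to their values for (15). We fix a step small enough to preserve the estimates below.

Every map in this stroke preserves $\varphi\,d\zeta$. It follows from the definition of $\Sigma$ that, exactly,

$$\mathbb E\Sigma=\mathbb EQ/\vartheta-\mathbb E\Lambda(w).\tag{20}$$

Each derivative $\partial_k\Lambda$ is a posterior mean of $\mu_k$, so it is bounded by $C\epsilon\sqrt\tau$. Moreover $\mathbb E\Lambda(\mu+G)=\frac12\mathbb E|\mu|^2-I(\mu;\mu+G)$. By (19),

$$\frac{\mathbb E\Lambda(w)}n=N\tau\,\mathbb E(\bar b-1)^2-\frac{I(\mu;\mu+G)}n+O(\alpha\epsilon^2\tau).\tag{21}$$

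The Gaussian capacity bound gives $I(\mu;\mu+G)/n\le\frac12\log(1+C\epsilon^2\tau)=o(\epsilon\tau)$. Combining (18), (20) and (21),

$$\frac{\mathbb E\Sigma}{nN\epsilon\tau}=-\frac{s}{1+s\epsilon}+O\Big(\alpha\log\frac1\alpha\Big).$$

For small $\alpha$, this has opposite signs at $s=\pm\sqrt\alpha$. Choose $s$ so that $\mathbb E\Sigma=0$. Then $\mathbb EQ=\vartheta\,\mathbb E\Lambda(w)$.

By data processing and the monotonicity noted after (3),

$$I(\mu;\mu+G)\le(1+C\sqrt\alpha)\,I_1(n\tau).$$

Also $N\vartheta\,\mathbb E(\bar b-1)^2\ge N\vartheta\,\mathrm{Var}(\bar b)\ge\mathcal P^*-C\alpha\epsilon^2$. The Proposition and (21) now give

$$\mathcal P_{\rm b}\ge\mathcal P^*-\frac{I_1(n\tau)}{n\tau}-C\sqrt\alpha\,\epsilon^2.$$

None of the block estimates depends on $n$. Letting $n\to\infty$ yields $\mathcal P_{\rm b}\ge\mathcal P_{\rm f}-C\sqrt\alpha\,\epsilon^2$. Under (13) the ratio $\mathcal P_{\rm f}/\epsilon^2$ is bounded below, and $\alpha$ is arbitrary. Together with (14), this proves the following.

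**Theorem 2.** *For the baths (13), with $N$, $Y$, $\epsilon_0$ and $\sigma_0$ fixed, $\mathcal P_{\rm b}/\mathcal P_{\rm f}\to1$ as $m\nu/\gamma\to0$, uniformly over the permitted amplitudes $\epsilon$. That is,*

$$\boxed{\ \mathcal P_{\rm b}\sim\frac{N\gamma k_B}{m}\mathrm{Var}\Big(\mathbb E\big[\sqrt{T(0)}\;\big|\;dZ_s,\ s\le0\big]\Big),\qquad dZ=\sqrt{\frac{2N\gamma\,T}{m\,\theta}}\;dt+dW.\ }$$

The observation in the box differs from (2) with $\lambda=1$ only by a known drift.

## VI. Example: Random Carnot temperature profile

Let the temperature jump between $T_c$ and $T_h$ at the times of a Poisson process of rate $\nu$. Then $Y=\pm1$, and

$$\epsilon=\frac{\sqrt{T_h}-\sqrt{T_c}}{\sqrt{T_h}+\sqrt{T_c}},\qquad\mathcal P^*=\frac{N\gamma k_B}{4m}\big(\sqrt{T_h}-\sqrt{T_c}\big)^2.$$

For $N=1$ this is the value found in [1,2] for regular switching. By Theorem 1, regular switching still yields this value when its phase is unknown, and Poisson switching never does.

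In rescaled time, the causal estimate $\pi$ of $Y$ obeys Wonham's equation [19],

$$d\pi=-2\pi\,dt+\sqrt{2\sigma}\,(1-\pi^2)\,d\overline W,$$

where $\overline W$ is a Brownian motion. Its stationary density is proportional to $(1-\pi^2)^{-2}\exp[-1/(\sigma(1-\pi^2))]$. We have $\mathcal P_{\rm f}/\mathcal P^*=\mathbb E\pi^2$. The substitution $\pi=\tanh(x/2)$ expresses this through the modified Bessel functions $\mathsf K_0$ and $\mathsf K_1$. In the limit of Theorem 2,

$$\boxed{\ \frac{\mathcal P_{\rm b}}{\mathcal P^*}\sim\frac{\mathsf K_1\big(\frac1{2\sigma}\big)-\mathsf K_0\big(\frac1{2\sigma}\big)}{\mathsf K_1\big(\frac1{2\sigma}\big)+\mathsf K_0\big(\frac1{2\sigma}\big)},\qquad\sigma=\frac{\mathcal P^*}{\nu k_B\theta}.\ }$$

Here $\sigma$ is the work that the rate $\mathcal P^*$ would deliver between two jumps, in units of $k_B\theta$. The ratio is about $0.28$ at $\sigma=1$, $0.60$ at $\sigma=5$, and $0.91$ at $\sigma=50$.

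Stationarity of Wonham's equation also gives $\mathbb E\pi^2\le\sigma/2$. Taking $\lambda=2$ in (8), we obtain, at every switching rate,

$$\mathcal P_{\rm b}\le\Big(\frac{2N\gamma}{m\nu}+C\Big)\epsilon^2\,\mathcal P^*,$$

where $C$ depends only on a bound for $T_h/T_c$. At fixed $N$, $\gamma/m$, $\nu$ and $\theta$, the power of a blind engine is thus at most of fourth order in a small temperature difference. With regular switching it is of second order.

## VII. Concluding remarks

For bounded stationary ergodic baths, the formula of [1] survives ignorance of the profile exactly when the profile generates no entropy. In the regime (13), the best engine performs asymptotically as though each coordinate read $\log T$ with Fisher information $\gamma/(2m)$ per unit time. This is the information in one velocity sample per relaxation time.

The derivation of Sec. II is unchanged if the potential also acts on further coordinates that feel neither friction nor noise. A lossless mechanical controller therefore cannot beat the bounds (8).

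The constructions use a clock, the law of the temperature, and potentials of very large stiffness and complexity. They establish what the model permits and are not practical designs. For baths of positive entropy that vary on the time scale $m/\gamma$, we have the bounds (8) but not the exact value of $\mathcal P_{\rm b}$. That value, the effect of limited stiffness, and the blind counterpart of the power–efficiency trade-off in [1] remain open.
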